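# Hidden information vs. hidden entropy production in autonomous sensory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the time series of a sensor reveals about its rate of mutual information $\mathcal I$ with an unobserved environment and about the entropy production $\sigma$ of its transitions. The setting is a finite bipartite Markov network in a steady state. Every sensor transition has a reverse, and the environment modulates the rates without switching any off and without being affected by the sensor. We prove that $\sigma-2\mathcal I$ is an explicit functional of the continuous-time statistics of the sensor alone. The pairs $(\mathcal I,\sigma)$ compatible with given statistics, over environments of all finite sizes, fill a half-line of slope two. Thus any amount of additional information can be concealed, at a cost of exactly $2k_B$ per nat. The half-line extends down to $\mathcal I=0$ only for a Markovian time series. If the products of rates around loops distinguish the external states, as they generically do, it starts at the true values. A version of the identity holds with feedback and gives the information rate in equilibrium from two separately recorded time series.

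## I. Introduction

A sensor is often easier to observe than the signal it responds to. One may be able to follow the state of a protein while knowing neither the history of its environment nor the number of states this environment has. It is then natural to ask how much the sensor is learning, and how much it is dissipating, given only its own time series.

Barato, Hartich and Seifert compared these two quantities in bipartite Markov networks [1]. They derived an upper bound $\mathcal I^{(u)}$ on the rate of mutual information $\mathcal I$ and showed that the entropy production $\sigma$ does not bound $\mathcal I$. Later work extended the upper bound to networks with feedback [2,3] and identified a smaller quantity, the learning rate, that is bounded by $\sigma$ [4,5]. Exact methods for computing $\mathcal I$ from a known model are also available [6,7].

In this paper we show that $\mathcal I$ and $\sigma$ obey the exact relation
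$$\sigma-2\mathcal I=\Phi[Y],\tag{1}$$
where $\Phi$ depends only on the probability law of the internal time series $Y$. We work with finite stationary networks of the type introduced in [1], with positive rates in both directions on every internal link, and $\sigma$ counts the internal transitions. Within this class, Eq. (1) is the only relation the law of $Y$ imposes, apart from a minimal value of $\mathcal I$. We determine this minimum for generic networks and show that it vanishes only if $Y$ is Markovian.

The closest earlier result is due to Hartich, Barato and Seifert [8], see also [9]. They showed that a sensor whose instantaneous state is as informative as its whole history dissipates at least twice its information rate. The factor two originates there. Such a sensor has a Markovian time series, whereas Eq. (1) allows arbitrary memory. For Langevin dynamics, the variance sum rule expresses dissipation through short-time fluctuations and the variance of the force [10]. A recent identity relates it to the information between an infinitesimal displacement and its midpoint [11], which is a different quantity from the information between two trajectories.

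Our question also belongs to thermodynamic inference. Lower bounds on dissipation follow from the irreversibility of a time series [12,13] and from waiting times [14,15]. One can also minimize over hidden models that reproduce the data [16,17], which are in general not unique [18]. These approaches are not restricted to bipartite dynamics. It is the bipartite structure that yields an equality here, and an explicit minimum without knowledge of the number of hidden states.

Section II illustrates the problem with a toy model. Equation (1) is proved in Sec. III, and the compatible values of $\mathcal I$ and $\sigma$ are analyzed in Sec. IV. Section V treats a model of a receptor and a downstream protein, and Sec. VI treats equilibrium and feedback. Section VII concludes. We set $k_B=1$ and use natural logarithms.

## II. Toy model

In the toy model of [1], the environment flips between two states at rate $\gamma$. A two-state sensor leaves the state matching the environment at rate $k_-$ and leaves the other state at rate $k_+>k_-$. Write $k=k_++k_-$, $c=k_+k_-$ and $k_\pm=\sqrt c\,e^{\pm\phi}$. The entropy production and the mean flipping rate of the sensor are
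$$\sigma=\frac{2\gamma k}{k+2\gamma}\,\phi\tanh\phi,\qquad \overline w=\frac{\gamma k+2c}{k+2\gamma}.\tag{2}$$

A sensor trajectory with successive dwell times $s_0,\dots,s_m$ has density $\frac12\pi e^{s_0B}Ke^{s_1B}\cdots Ke^{s_mB}\mathbf 1$. Here $\mathbf 1$ is a column of ones and, in the basis (matched, mismatched),
$$B=\begin{pmatrix}-\gamma-k_-&\gamma\\ \gamma&-\gamma-k_+\end{pmatrix},\qquad K=\begin{pmatrix}0&k_-\\k_+&0\end{pmatrix},\qquad \pi=\frac{(\gamma+k_+,\ \gamma+k_-)}{k+2\gamma}.$$
With $r=(k_-,k_+)^{\mathsf T}$ we have $\pi\mathbf 1=1$, $\pi r=\overline w$ and
$$K\mathbf 1=r,\quad Kr=c\mathbf 1,\quad B\mathbf 1=-r,\quad Br=(\gamma k+c)\mathbf 1-(k+2\gamma)r.\tag{3}$$
The result of Sec. III reads, for this model,
$$\sigma-2\mathcal I=2\Delta+\overline w\ln\frac{\overline w^{\,2}}{c},\tag{4}$$
where $\Delta\ge0$ measures how far the time series is from Markovian. The product $c$ is visible in the time series, because three flips in immediate succession have density $\overline w c$.

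Equation (3) has three consequences.

First, let $k_+k_-=\gamma^2$. Then $\pi B=-\gamma\pi$ and $\pi K=\gamma\pi$, so the sensor flips at the times of a Poisson process of rate $\gamma$. Its time series cannot be distinguished from that of an isolated system in equilibrium. Nevertheless,
$$\mathcal I=\sigma/2=\gamma\phi\tanh(\phi/2)\tag{5}$$
takes every positive value. This is an instance of the situation studied in [8,9].

Second, the law of the time series depends only on $c$, $k+2\gamma$ and $\gamma k$. For $k>2\gamma>2\sqrt c$, exchanging $k$ and $2\gamma$ at fixed $c$ therefore gives another toy model with the same time series. It has a smaller $\phi$ and, by Eq. (2), a smaller $\sigma$. By Eq. (4), its information rate is lower by half the difference.

Third, the time series is statistically reversible for all parameters. Indeed, define a symmetric bilinear form by $(\mathbf 1,\mathbf 1)=1$, $(\mathbf 1,r)=\overline w$ and $(r,r)=c$. Then $\pi=(\mathbf 1,\cdot)$, and Eq. (3) shows that $B$ and $K$ are symmetric for this form. Estimators based on time asymmetry thus give zero. In contrast, Eq. (4) gives $\sigma\ge\overline w\ln(\overline w^{\,2}/c)$, and the ratio of the two sides tends to one as $k_-\to0$.

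## III. General framework

The external process $X$ is an irreducible Markov jump process on $\Omega$ states $\alpha,\beta,\dots$, with generator $Q$. The internal process $Y$ moves on a finite connected undirected graph with vertex set $V$ and $n=|V|\ge2$. While $X=\alpha$, it jumps from $i$ to a neighbor $j$ at rate $w^\alpha_{ij}>0$. The two variables never jump together, and the pair is stationary with distribution $P_i^\alpha$. We call such a system a *network*. Two networks are *compatible* if their internal processes have the same law. They then have the same internal graph but may have different $\Omega$.

Define
$$J^\alpha_{ij}=P^\alpha_iw^\alpha_{ij},\qquad J_{ij}=\sum_\alpha J^\alpha_{ij},\qquad \overline w_{ij}=\frac{J_{ij}}{\sum_\alpha P_i^\alpha}.$$
Sums over $ij$ run over ordered pairs of neighbors. The entropy production of the internal transitions and the upper bound of [1] are
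$$\sigma=\sum_{\alpha,ij}J^\alpha_{ij}\ln\frac{w^\alpha_{ij}}{w^\alpha_{ji}},\qquad \mathcal I^{(u)}=\sum_{\alpha,ij}J^\alpha_{ij}\ln\frac{w^\alpha_{ij}}{\overline w_{ij}}.\tag{6}$$
It is known that $\sigma\ge0$ [4]. If $X$ obeys detailed balance, as in the examples of [1], then $\sigma$ is the total entropy production. The rate of mutual information is $\mathcal I=\lim_{T\to\infty}I(X_{[0,T]};Y_{[0,T]})/T$. We use the standard properties of mutual information and relative entropy throughout [19].

We first express $\mathcal I$ through $\mathcal I^{(u)}$. Let $d(T)$ be the relative entropy of the law of $Y_{[0,T]}$ with respect to the stationary Markov chain with rates $\overline w_{ij}$. The chain rule and convexity give $d(T+T')\ge d(T)+d(T')$, so
$$\Delta\equiv\lim_{T\to\infty}\frac{d(T)}T=\sup_{T>0}\frac{d(T)}T .\tag{7}$$
Thus $\Delta$ depends only on the law of $Y$, and it vanishes exactly when $Y$ is Markovian.

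Given the whole external trajectory and $Y_0$, the internal process is a Markov chain with time-dependent rates. Its log-likelihood ratio with respect to the chain with rates $\overline w_{ij}$ is
$$\sum_{\text{jumps }i\to j}\ln\frac{w^{X_t}_{ij}}{\overline w_{ij}}-\int_0^T\sum_j\left(w^{X_t}_{Y_tj}-\overline w_{Y_tj}\right)dt .$$
The integral has mean zero and the first term has mean $T\mathcal I^{(u)}$. Hence $I(X;Y_{[0,T]}|Y_0)=T\mathcal I^{(u)}-d(T)$. This differs from $I(X_{[0,T]};Y_{[0,T]})$ by at most $\ln n$, so
$$\mathcal I=\mathcal I^{(u)}-\Delta.\tag{8}$$

Next we separate the rates into parts that are odd and even under reversal of a jump, as in the decomposition of a path weight into entropy flux and frenesy [20]. With $c^\alpha_{ij}\equiv w^\alpha_{ij}w^\alpha_{ji}$, Eq. (6) gives
$$\sigma-2\mathcal I^{(u)}=\sum_{\alpha,ij}J^\alpha_{ij}\ln\frac{\overline w_{ij}^{\,2}}{c^\alpha_{ij}} .\tag{9}$$
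The right-hand side still refers to the hidden states. The essential point is that it can be recovered without them.

Introduce the row vectors $\mathbf P_i=(P_i^\alpha)_\alpha$ and the $\Omega\times\Omega$ matrices
$$K_{ij}=\operatorname{diag}_\alpha(w^\alpha_{ij}),\qquad B_i=Q-\sum_jK_{ij}.$$
The density for $Y$ to visit $i_0,\dots,i_m$ with dwell times $s_0,\dots,s_m$ is
$$\mathbf P_{i_0}e^{s_0B_{i_0}}K_{i_0i_1}e^{s_1B_{i_1}}\cdots K_{i_{m-1}i_m}e^{s_mB_{i_m}}\mathbf 1 .\tag{10}$$
This function is continuous. The law of $Y$ therefore determines it everywhere, including at vanishing dwell times. Related short-time limits are used in [15] to infer cycle affinities.

Consider a *burst* $i\to j\to i\to\cdots\to j$ of $2m+1$ jumps, and let $p^{(m)}_{ij}(\epsilon)$ be the probability that $Y$ performs exactly this sequence during $[0,\epsilon]$. Since the matrices $K_{ij}$ are diagonal, Eq. (10) yields
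$$g^{(m)}_{ij}\equiv\lim_{\epsilon\to0}\frac{(2m+1)!}{\epsilon^{2m+1}}\,p^{(m)}_{ij}(\epsilon)=\sum_\alpha J^\alpha_{ij}\,(c^\alpha_{ij})^m,\qquad m\ge0 .\tag{11}$$
In words, the environment is frozen during a burst, so repeated crossings sample the same product of rates. The numbers (11) are the moments of the measure $\nu_{ij}=\sum_\alpha J^\alpha_{ij}\,\delta_{c^\alpha_{ij}}$. By polynomial interpolation, two finitely supported measures with the same moments coincide. Combining this with Eqs. (8) and (9) proves our first main result.

**Result 1.** *For every network,*
$$\sigma-2\mathcal I=\Phi[Y]\equiv2\Delta+\sum_{ij}\int\nu_{ij}(dc)\,\ln\frac{\overline w_{ij}^{\,2}}{c},\tag{12}$$
*where $\nu_{ij}$ is the finitely supported measure with moments (11). The functional $\Phi$ depends only on the law of $Y$. Compatible networks therefore satisfy $\sigma'-\sigma=2(\mathcal I'-\mathcal I)$.*

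Several consequences are immediate. By Eq. (8), the bound of [1] is attained exactly when $Y$ is Markovian. In that case we may evaluate $\Phi$ on the compatible network with $\Omega=1$, and obtain
$$\sigma=2\mathcal I+\sum_{ij}J_{ij}\ln\frac{\overline w_{ij}}{\overline w_{ji}} .\tag{13}$$
For an arbitrary network, Jensen's inequality gives a bound that needs only bursts of three jumps,
$$\sigma\ge2\mathcal I+2\Delta+\sum_{ij}J_{ij}\ln\frac{\overline w_{ij}^{\,2}J_{ij}}{g^{(1)}_{ij}} .\tag{14}$$
It is an equality if no $c^\alpha_{ij}$ depends on $\alpha$, which gives Eq. (4). Finally, in the regime $\mathcal I\ge\sigma$ found in [1], Eq. (12) and $\sigma\ge0$ imply
$$-\Phi/2\le\mathcal I\le-\Phi .\tag{15}$$
A sensor that acquires more information than it dissipates thus reveals its information rate to within a factor of two.

## IV. Range of the hidden information

Equation (5) shows that one particular sensor can conceal any amount of information. The same is true of every sensor, including those with memory.

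**Result 2.** *For every network and every $x>0$ there is a compatible network, with at most $(2^n-2)\Omega$ external states, for which $\mathcal I'=\mathcal I+x$ and $\sigma'=\sigma+2x$.*

The new environment may contain one-way transitions. Its own dissipation is not part of $\sigma'$.

*Proof.* We construct an intertwining between the two networks, in the sense of [21,22]. The starting point is the duality between random walks and the voter model [23].

Fix $\theta>0$. For $S\subseteq V$, let $f_S(i)=1+\theta$ if $i\in S$, and $f_S(i)=1$ otherwise. Write $W^\alpha f(i)=\sum_jw^\alpha_{ij}[f(j)-f(i)]$. Let $\lambda^\alpha_i(S)$ be the sum of $w^\alpha_{ij}$ over the neighbors $j$ for which exactly one of $i,j$ lies in $S$. Evaluating both sides at each vertex gives
$$W^\alpha f_S=\sum_i\lambda_i^\alpha(S)\,\left(f_{S\triangle\{i\}}-f_S\right),\tag{16}$$
where $\triangle$ denotes the symmetric difference.

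Let $\mathcal S$ be the family of nonempty proper subsets of $V$. The sum $\sum_{S\in\mathcal S}f_S$ is the constant $(2^n-2)(1+\theta/2)$, so $f_\emptyset$ and $f_V$ are positive multiples of it. Substituting these multiples in Eq. (16), we obtain
$$W^\alpha f_S=\sum_{R\in\mathcal S}f_R\,M^\alpha_{RS}\qquad(S\in\mathcal S),$$
with $M^\alpha_{RS}\ge0$ for $R\ne S$. The coefficients are continuous in $\theta$, and the set of positive off-diagonal coefficients does not depend on $\theta$.

Define
$$F_{(\alpha,i),(\beta,S)}=\delta_{\alpha\beta}f_S(i),\qquad M_{(\alpha,R),(\beta,S)}=Q_{\alpha\beta}\delta_{RS}+\delta_{\alpha\beta}M^\alpha_{RS}.$$
If $L$ is the generator of $(X,Y)$, then
$$LF=FM .\tag{17}$$

The matrix $M$ need not conserve probability, so we normalize it. Abbreviate $z=(\alpha,S)$. The row vector $u=PF$ is strictly positive and satisfies $uM=0$. Consequently $G_{zz'}=u_{z'}M_{z'z}/u_z$ is a Markov generator. Choose a closed communicating class $\mathcal Z$ of $G$, the same for all $\theta$, and let $\rho$ be its stationary distribution.

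Put $v_z=\rho_z/u_z$, which is positive on $\mathcal Z$, zero elsewhere, and continuous in $\theta$. The equation $\rho G=0$ reads $Mv=0$. Hence $LFv=0$, and irreducibility makes $Fv$ constant. The constant is $PFv=uv=1$, so
$$\sum_Sv_{\alpha S}f_S(i)=1\qquad\text{for all }\alpha,i.\tag{18}$$

The new network has external states $\mathcal Z$ and rates
$$Q'_{zz'}=M_{zz'}\frac{v_{z'}}{v_z},\qquad w'^{\,(\alpha,S)}_{ij}=w^\alpha_{ij}\,\frac{f_S(j)}{f_S(i)} .\tag{19}$$
The matrix $Q'$ is the time reversal of $G$ on $\mathcal Z$. It is an irreducible generator and does not depend on the internal state, as required.

To prove compatibility, define $\Omega\times|\mathcal Z|$ matrices by $(\Lambda_i)_{\alpha,z}=F_{(\alpha,i),z}v_z$. Equation (18) says that $\Lambda_i\mathbf 1=\mathbf 1$, and Eq. (19) gives
$$\Lambda_iK'_{ij}=K_{ij}\Lambda_j .\tag{20}$$
Since $\mathcal Z$ is closed for $G$, we have $M_{zz'}=0$ whenever $z\notin\mathcal Z$ and $z'\in\mathcal Z$. Equation (17) then gives $\Lambda_iQ'=B_i\Lambda_i+\sum_jK_{ij}\Lambda_j$. Subtracting Eq. (20), summed over $j$, leaves
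$$\Lambda_iB'_i=B_i\Lambda_i .\tag{21}$$
By Eqs. (20) and (21), the normalized vectors $\mathbf P'_i=\mathbf P_i\Lambda_i$ solve the stationary master equation $\mathbf P'_iB'_i+\sum_j\mathbf P'_jK'_{ji}=0$. In the density (10) of the new network we can now move $\Lambda$ from left to right until it acts on $\mathbf 1$. What remains is the density of the original network. The two networks are therefore compatible.

The new fluxes are $J'^{\,(\alpha,S)}_{ij}=J^\alpha_{ij}v_{\alpha S}f_S(j)$, while $\Delta$ and $\overline w_{ij}$ are unchanged. Equations (6), (8) and (18) give
$$\mathcal I'-\mathcal I=\sum_{\alpha,ij}J^\alpha_{ij}\sum_Sv_{\alpha S}\left[f_S(j)\ln\frac{f_S(j)}{f_S(i)}-f_S(j)+f_S(i)\right].\tag{22}$$
Every bracket is nonnegative. The last two terms cancel in the sum over $S$, so the total is at most $\ln(1+\theta)\sum_{ij}J_{ij}$. It tends to zero as $\theta\to0$.

On the other hand, each $S\in\mathcal S$ has a link with $i\notin S$ and $j\in S$, on which the bracket equals $(1+\theta)\ln(1+\theta)-\theta$. Equation (18) implies $\sum_Sv_{\alpha S}\ge1/(1+\theta)$. Hence
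$$\mathcal I'-\mathcal I\ge[\ln(1+\theta)-1]\min_{\alpha,ij}J^\alpha_{ij},$$
which diverges with $\theta$. By continuity, $\mathcal I'-\mathcal I$ takes every positive value. Result 1 gives the corresponding $\sigma'$. ∎

Let $\mathcal I_*$ be the infimum of the information rate over all networks compatible with a given one. Results 1 and 2 show that the compatible pairs $(\mathcal I,\sigma)$ are exactly
$$\{(x,\ \Phi+2x):\ x>\mathcal I_*\},\tag{23}$$
together with the endpoint if the infimum is attained. In particular, any function of $\mathcal I$ and $\sigma$ that is always fixed by the law of $Y$ is a function of $\sigma-2\mathcal I$.

We now turn to the endpoint. For a closed walk $\ell$ on the internal graph, let $c^\alpha(\ell)$ be the product of the rates $w^\alpha_{ij}$ along it. Walks that retrace their steps are included. We call the function $c^\alpha(\cdot)$ the *label* of $\alpha$, and write $C_t$ for the label of $X_t$. The change of rates in Eq. (19) leaves all labels unchanged.

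A network is *resolved* if external states with equal labels have equal internal rates. This holds, for example, if the numbers $c^\alpha_{ij}$ are distinct for different $\alpha$ on a single link. Generic rates therefore give a resolved network.

**Result 3.** *(a) The law of $Y$ determines the joint law of $C$ and $Y$, and hence the rate $\mathcal I_C=\limsup_{T\to\infty}I(C_{[0,T]};Y_{[0,T]})/T$. Every network satisfies*
$$\mathcal I\ge\mathcal I_C,\qquad\sigma\ge\Phi+2\mathcal I_C ,\tag{24}$$
*with equality in both if it is resolved. A resolved network thus minimizes both $\mathcal I$ and $\sigma$ among all compatible networks, of any size.*

*(b) For every network, $\mathcal I_*=0$ if and only if $Y$ is Markovian.*

*Proof of (a).* Take two compatible networks, and let $\mathcal C$ be the finite set of labels occurring in either. Fix a vertex $i$. The functions $c\mapsto c(\ell)$ on $\mathcal C$, with $\ell$ a closed walk starting at $i$, are closed under multiplication, because walks can be concatenated. They include the constant $1$, from the empty walk.

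These functions also separate the points of $\mathcal C$. To see this, let $\ell$ start at another vertex $j$, let $\eta$ be a walk from $i$ to $j$, and let $\bar\eta$ be its reverse. Then $c(\ell)=c(\eta\ell\bar\eta)/c(\eta\bar\eta)$, so the walks starting at $i$ determine the whole label.

By Lagrange interpolation, the indicator of each label $c_0$ is a finite linear combination $\sum_\ell a_\ell\,c(\ell)$ of these functions. Let $K_\ell=\operatorname{diag}_\alpha(c^\alpha(\ell))$. Then $\sum_\ell a_\ell K_\ell$ is the projector $\Pi_{c_0}$ onto the external states with label $c_0$. The coefficients $a_\ell$ are the same for both networks.

In Eq. (10), replace a factor $e^{(s+s')B_i}$ by $e^{sB_i}K_\ell e^{s'B_i}$. The outcome is the density of a trajectory in which $\ell$ is traversed with zero dwell times, so it agrees in the two networks. The same holds for any finite number of insertions. By linearity it also holds for insertions of projectors $\Pi_{c_1},\dots,\Pi_{c_m}$ at times $t_1<\dots<t_m$. The resulting expression is the joint density of the internal trajectory and the event $C_{t_1}=c_1,\dots,C_{t_m}=c_m$. The laws of $(C,Y)$ therefore agree.

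Since $C$ is a function of $X$, data processing gives $\mathcal I\ge\mathcal I_C$. In a resolved network, the law of $Y_{[0,T]}$ given $X$ and $Y_0$ depends on $X$ only through $C_{[0,T]}$, so equality holds. The statements about $\sigma$ follow from Result 1. ∎

*Proof of (b).* If $Y$ is Markovian, the network with $\Omega=1$ and rates $\overline w_{ij}$ is compatible and has $\mathcal I=0$. For the converse we use the symmetry of Markov chains under exchange of trajectory segments, which also underlies [24].

Let $\mathcal P=Y_{(-\infty,0]}$ be the internal past. Given $X$ and $Y_0$, the segment $Y_{[0,T]}$ is independent of $\mathcal P$. Thus, for every $m\ge0$,
$$I(X;Y_{[0,T]}|\mathcal P)\le I(X;Y_{[0,T]}|Y_{[-mT,0]}).$$
By stationarity and the chain rule, the right-hand sides for $m=0,\dots,N-1$ sum to $I(X;Y_{[0,NT]}|Y_0)$. Dividing by $N$ and letting $N\to\infty$ gives $I(X;Y_{[0,T]}|\mathcal P)\le T\mathcal I$.

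Draw two continuations $Y^1,Y^2$ on $[0,T]$ independently, given $X$ and $\mathcal P$. Conditionally on $\mathcal P$ alone, let $\mu$ be their joint law and $q$ their common marginal. By data processing,
$$\langle D(\mu\|q\otimes q)\rangle=I(Y^1;Y^2|\mathcal P)\le T\mathcal I,$$
where $D$ is relative entropy and the average is over $\mathcal P$.

Fix $0<t<T$. Let $\tau_t$ exchange the parts of the two trajectories after time $t$ if $Y^1_t=Y^2_t$, and do nothing otherwise. Given $X$, both trajectories are Markovian with the same rates, so $\mu$ is invariant under $\tau_t$. It follows that
$$\|q\otimes q-\tau_t(q\otimes q)\|_1\le2\|\mu-q\otimes q\|_1 .$$
Pinsker's inequality, $D(\mu\|\mu')\ge\frac12\|\mu-\mu'\|_1^2$, now yields
$$\mathcal I\ge\frac1{8T}\left\langle\|q\otimes q-\tau_t(q\otimes q)\|_1^2\right\rangle .\tag{25}$$
The right-hand side depends only on the law of $Y$, so it also bounds $\mathcal I_*$.

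Suppose $\mathcal I_*=0$. Then $q\otimes q$ is almost surely invariant under $\tau_t$, for every choice of $t<T$. Condition on $Y^1_t=Y^2_t=i$. After the exchange, the two parts of the first trajectory are independent, so they were independent before it. Thus $Y_{[0,t]}$ and $Y_{[t,T]}$ are independent given $\mathcal P$ and $Y_t$. For every $s>0$ we obtain
$$I(Y_{(-\infty,t]};Y_{[t,t+s]}|Y_t)=I(\mathcal P;Y_{[t,t+s]}|Y_t)\le I(X_0,Y_0;X_t,Y_t).$$
The left-hand side does not depend on $t$. The right-hand side tends to zero as $t\to\infty$, because the joint chain is finite and irreducible. Hence the left-hand side vanishes, and $Y$ is Markovian. ∎

The assumption that the network is resolved cannot be dropped from the last statement in (a). Both external states of the toy model have the same label, and Sec. II exhibits compatible toy models with different information rates.

## V. Thermodynamically consistent model

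In the second model of [1], a receptor switches between "off" and "on" and controls the phosphorylation of a protein. Phosphorylation and its reverse have rates $\kappa_\pm$, which are both multiplied by $a>1$ when the receptor is on. Dephosphorylation and its reverse have rates $\omega_\pm$. If only the state of the protein is recorded, its activation and deactivation rates are
$$w_+^{\rm off}=\kappa_++\omega_-,\quad w_-^{\rm off}=\kappa_-+\omega_+,\quad w_+^{\rm on}=a\kappa_++\omega_-,\quad w_-^{\rm on}=a\kappa_-+\omega_+ .$$

Since $w_+^{\rm on}w_-^{\rm on}>w_+^{\rm off}w_-^{\rm off}$, the network is resolved. The same holds for $N$ such proteins, independent given the receptor, when only the number $m$ of active ones is recorded. In that case $c^\alpha_{m,m+1}=(N-m)(m+1)w^\alpha_+w^\alpha_-$. By Result 3, the statistics of the proteins determine $\mathcal I$ and $\sigma$ as the endpoint of the half-line (23). No other network of our class, however large its environment, reproduces these statistics with less information or less dissipation.

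For one protein the network has a single cycle. Its affinity vanishes only if
$$w_+^{\rm on}w_-^{\rm off}-w_+^{\rm off}w_-^{\rm on}=(a-1)(\kappa_+\omega_+-\kappa_-\omega_-)$$
does. The inferred $\sigma$ is therefore positive exactly when the free energy of ATP hydrolysis, $\Delta\mu=\ln(\kappa_+\omega_+/\kappa_-\omega_-)$, is nonzero.

Because the two reaction channels have been added, this $\sigma$ is a lower bound on the full chemical dissipation, by the log-sum inequality. If the channel of each jump is recorded as well, the proofs of Results 1, 2 and 3(a) apply with one matrix $K$ for each directed channel. They then concern the full dissipation and the information in the channel-resolved time series.

## VI. Equilibrium networks and feedback

Reference [1] points out that the information rate can be positive in equilibrium. Since $\sigma=0$ there, Result 1 gives $\mathcal I=-\Phi/2$. All of this information is thus visible in the internal time series, and $\Phi>0$ rules out equilibrium.

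The same reference discusses models of Monod–Wyman–Changeux type, in which each variable affects the rates of the other. Result 1 extends to this case. Let the rates of $X$ be $w_i^{\alpha\beta}$, positive in both directions on the links of a fixed connected graph, and keep the other assumptions. Denote by $\sigma_X$, $\mathcal I^{(u)}_X$ and $\Delta_X$ the quantities (6) and (7) with the roles of the variables exchanged, and give the original ones a subscript $Y$.

The log-likelihood ratio of the joint trajectory, relative to two independent Markov chains with the averaged rates, has mean $T(\mathcal I^{(u)}_X+\mathcal I^{(u)}_Y)+O(1)$. Subtracting the relative entropies of the two marginals gives
$$\mathcal I=\mathcal I^{(u)}_X-\Delta_X+\mathcal I^{(u)}_Y-\Delta_Y ,$$
in agreement with the upper bound of [2]. Equation (9) is algebraic and holds for each variable. In Eq. (10), the matrix $Q$ is replaced by a matrix $Q_i$ that depends on the internal state. This does not affect Eq. (11), where all dwell times vanish. The same argument applies to $X$, and adding the two identities proves the following.

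**Result 4.** *Consider a finite stationary bipartite network, with or without feedback, in which each variable has positive rates in both directions on the links of a fixed connected graph. Its total entropy production satisfies*
$$\sigma_X+\sigma_Y=2\mathcal I+\Phi[X]+\Phi[Y].\tag{26}$$
*Under detailed balance, $\mathcal I=-\frac12(\Phi[X]+\Phi[Y])$.*

For such a network in equilibrium, the rate of mutual information is therefore fixed by the two marginal laws. The variables need never be recorded in the same experiment. Out of equilibrium, if each marginal is a reversible Markov chain, the total entropy production is exactly $2\mathcal I$.

## VII. Conclusion

Although dissipation does not bound the rate of mutual information, the two are rigidly linked once the statistics of the sensor are given. For the finite bipartite networks considered here, changing the environment while preserving these statistics changes $\sigma$ by exactly twice the change in $\mathcal I$. Without feedback, every increase is possible, and a generic network already realizes the smallest values that its time series allows.

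Two questions remain open. For a network that is not resolved and has a non-Markovian time series, we have proved $\mathcal I_*>0$ and the lower bounds (24) and (25), but we have no formula for $\mathcal I_*$. The toy model with $k_+k_-\ne\gamma^2$ is the simplest such case. Moreover, our statements concern the exact law of a time series observed with unlimited time resolution. Long bursts are rare, and we have not estimated the amount of data needed to measure $\Phi$. The three-jump inequality (14) is the natural starting point for such an analysis.
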